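\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\myparagraph}[1]{\medskip{\noindent\bf{#1}~~}}
\newcommand{\RR}{\mathbb R}
\newcommand{\LLL}{\mathfrak L}
\newcommand{\TTT}{\mathfrak T}
\newcommand{\FFF}{\mathfrak F}
\newcommand{\GGG}{\mathfrak G}
\newcommand{\oo}{{\bf o}}
\newcommand{\0}{{\bf 0}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Minimizing Sums of Binary $k$-Submodular Functions in Almost Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, for fixed $k$, a sum of $m$ $k$-submodular functions of arity at most two with polynomially bounded integer values can be minimized deterministically in time $m^{1+o(1)}$. The sum may also contain monotone $k$-submodular terms of bounded arity. For $k\ge3$ the known reduction to minimum cuts provably does not cover all binary terms.

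The algorithm rests on a Min-Max-Theorem: every such sum has an optimal dual solution whose slacks are subadditive under intersection, up to a factor of two. We show that a dual program with this property can be solved by augmenting along cycles of a graph. For general terms of arity three the property fails, whatever the factor.
\end{abstract}

\section{Introduction}

A sum of binary submodular functions is a cut function, so it can be minimized by one maximum flow computation. The same holds for binary bisubmodular functions, by a theorem of Ishii, see \cite[Theorem 3.2]{Iwamasa}. For polynomially bounded integer values, both problems can therefore be solved in almost linear time \cite{Flow}.

\myparagraph{$k$-submodular functions}include these two classes as the cases $k=1$ and $k=2$. Huber and Kolmogorov \cite{HK} proved a Min-Max-Theorem for them and asked whether duality can be turned into efficient minimization when $k\ge3$. Many applications involve sums of binary terms. Every finite-valued binary cost function on $k$ labels has a unique best $k$-submodular relaxation \cite{HI}. A minimizer of the relaxed sum fixes part of an optimal solution of the original problem, which is in general NP-hard. This is used in computer vision \cite{Potts} and in parameterized algorithms \cite{IWY}.

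Iwata, Wahlstr\"om and Yoshida \cite{IWY} represented a subclass of binary terms, the \emph{basic} ones, by networks. They asked whether their representation extends to all binary $k$-submodular functions. Iwamasa \cite[Theorem 3.8]{Iwamasa} proved that it does not, for any $k\ge3$. This leaves the question of whether the running time of a flow computation can be reached without such a representation.

\myparagraph{This work: almost linear time.}
We show that it can.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $r\ge2$. Let $f$ be a sum of $m$ $k$-submodular terms, given by tables of integers of absolute value $m^{O(1)}$. Suppose that each term either has arity at most two, or is monotone and has arity at most $r$. Then a minimizer of $f$ can be computed deterministically in time $m^{1+o(1)}$.
\end{theorem}

The monotone terms may, for example, be rank functions of $k$-matroids \cite[Section 5]{HK}.

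{\bf Our contributions} are the two ingredients of the proof. Both concern the dual of the basic linear programming relaxation, in which every term is bounded from below by a linear function. We call the difference between a term and its lower bound the \emph{slack} $s$.

The first ingredient (Section~\ref{sec:minmax}) is a Min-Max-Theorem. For the sums in Theorem~\ref{thm:main}, the dual optimum is attained at a point where the slack of every term satisfies
$$s(T\sqcap U)\le 2\big(s(T)+s(U)\big).$$
Near such a point, the directions in which one can move are those of a flow problem. This is false elsewhere in the dual polyhedron.

The second ingredient (Section~\ref{sec:alg}) is an interior point method that maintains this inequality, with a larger constant, and only augments along cycles of a graph. It does not use $k$-submodularity, and applies to any sum of bounded arity for which the Min-Max-Theorem holds.

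In Section~\ref{sec:three} we prove that the Min-Max-Theorem does not extend to general terms of arity three. Section~\ref{sec:disc} discusses the limits of the results.

\myparagraph{Related work: sums of $k$-submodular functions.}
For all $k$-submodular terms of bounded arity, the basic linear programming relaxation is exact \cite{KTZ}. This is the only published method we know for general binary terms with $k\ge3$. The program has size $\Theta(m)$, and the running time bounds of general solvers such as \cite{CLS} are at least quadratic in $m$. Special algorithms exist for basic terms \cite{IWY}, for node-capacitated multiflows \cite{Hirai}, and for relaxations of $0/1$/all constraints \cite{IYY}. The polyhedron of all linear lower bounds of one function was studied by Fujishige and Tanigawa \cite{FT}. Our Lemma~\ref{lem:minorant} is a variant of \cite[Lemma 1]{HK}.

\myparagraph{Related work: flow algorithms.}
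Axiotis et al.\ \cite{AKMSV} reduce the minimization of sums of submodular functions of bounded arity to maximum flows, by approximating each slack function by a cut function. Our Lemma~\ref{lem:route} is in this spirit. The potential reduction scheme goes back to Karmarkar \cite{Karmarkar}. Its version with a power barrier and minimum ratio cycles is due to Chen et al.\ \cite{Flow}, and we follow the outline of their analysis. We use the deterministic data structure of \cite{Cycle} as a black box. The new element of our potential is the factor that keeps the slacks subadditive.

\section{Definitions and Notations}\label{sec:not}

Let $\LLL$ be a set of $k\ge2$ \emph{leaves}, and let $\TTT:=\LLL\cup\{\oo\}$ be the star with root $\oo$. The operations $\sqcap$ and $\sqcup$ on $\TTT$ are commutative and idempotent. For distinct leaves $a,b$ they satisfy
$$a\sqcap b=a\sqcup b=a\sqcap\oo=\oo,\qquad a\sqcup\oo=a.$$
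They act componentwise on \emph{labelings} $T\in\TTT^n$. We write $\0:=(\oo,\dots,\oo)$ and $\supp T:=\{i\mid T_i\ne\oo\}$, and $T\le U$ means $T\sqcap U=T$. A function $g:\TTT^n\to\RR$ is \emph{$k$-submodular} if
$$g(T\sqcap U)+g(T\sqcup U)\le g(T)+g(U)\qquad\text{for all }T,U.$$
It is \emph{monotone} if $T\le U$ implies $g(T)\le g(U)$.

Put $V:=[n]\times\LLL$. We identify a labeling $T$ with the set $\{(i,T_i)\mid i\in\supp T\}\subseteq V$, so that $\sqcap$ becomes intersection. For $x\in\RR^V$ and $X\subseteq V$ let $x(X):=\sum_{u\in X}x(u)$. The positive and negative parts of $x$ are $x^+,x^-\ge0$, so that $x=x^+-x^-$.

We consider sums
$$f(T)=\sum_{e=1}^m f_e(T|_e),$$
where the term $f_e$ depends on a non-empty set $I_e\subseteq[n]$ of coordinates and $T|_e$ is the restriction of $T$ to $I_e$. The \emph{arity} of $f_e$ is $|I_e|$, and $V_e:=I_e\times\LLL$. Without loss of generality, every coordinate occurs in some term and $f_e(\0)=0$ for all $e$.

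A \emph{dual solution} is a family $x=(x_e)$ of vectors $x_e\in\RR^{V_e}$ whose \emph{slacks}
$$s_e(T):=f_e(T)-x_e(T),\qquad T\in\TTT^{I_e},$$
are non-negative. With $b:=\sum_e x_e\in\RR^V$, its \emph{value} is $D(x):=-b^-(V)$. Every labeling $T$ satisfies
\begin{equation}\label{eq:gap}
f(T)-D(x)=\sum_e s_e(T|_e)+b^+(T)+b^-(V\setminus T).
\end{equation}
In particular $D(x)\le\min f$.

\section{Min-Max-Theorem for Sums}\label{sec:minmax}

In this section the values of the terms are arbitrary real numbers.

\subsection{The Min-Max-Theorem}

For $g:\TTT^r\to\RR$ with $g(\0)=0$ and for $C\ge1$, let $Q_C(g)$ be the polyhedron of all $x\in\RR^{[r]\times\LLL}$ whose slack $s=g-x$ satisfies
\begin{equation}\label{eq:Q}
s(T)\ge0\quad\text{and}\quad s(T\sqcap U)\le C\big(s(T)+s(U)\big)\qquad\text{for all }T,U\in\TTT^r.
\end{equation}

To see what the second condition excludes, suppose that $(a,b)$ and $(a,b')$ have slack zero, while $(a,\oo)$ does not. To increase $x(1,a)$ one then has to decrease both $x(2,b)$ and $x(2,b')$, each by the full amount. This is not an exchange along an edge of a network.

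\begin{theorem}\label{thm:minmax}
Suppose that every term $f_e$ is $k$-submodular, and is monotone or has arity at most two. Then
$$\min_{T\in\TTT^n}f(T)=\max\big\{D(x)\ \big|\ x_e\in Q_2(f_e)\text{ for all }e\big\}.$$
\end{theorem}

We prove this by constructing enough points of $Q_2(g)$ for a single term $g$.

\subsection{Properties of $Q_2(g)$}

Throughout this subsection $g:\TTT^r\to\RR$ is $k$-submodular with $g(\0)=0$. Given $K\in\LLL^r$, we call the leaves other than $K_i$ \emph{minor} in coordinate $i$. For $y\in\RR^r$ we put
$$\sigma(T):=g(T)-\sum_{i:\,T_i=K_i}y_i+\sum_{i:\,T_i\text{ minor}}y_i.$$
Let $J(T,U)$ be the set of coordinates in which $T_i$ and $U_i$ are distinct minor leaves. The $k$-submodularity of $g$ and a check of each coordinate give
\begin{equation}\label{eq:sigma}
\sigma(T)+\sigma(U)\ \ge\ \sigma(T\sqcap U)+\sigma(T\sqcup U)+2\sum_{i\in J(T,U)}y_i.
\end{equation}

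\begin{lem}\label{lem:minorant}
Let $S\in\TTT^r$, and let $h_i>0$ for $i\in\supp S$. For $t>0$ let $S^t$ arise from $S$ by setting the coordinates with $h_i<t$ to $\oo$. There are $K\in\LLL^r$ with $K\ge S$ and $y\in\RR^r$ such that $\sigma\ge0$,
$$\sum_{i\in\supp S}y_ih_i=\int_0^\infty g(S^t)\,dt,\qquad\text{and}\qquad y_i\le0\ \text{ for }i\notin\supp S.$$
If $g$ is monotone, then in addition $y\ge0$ and $\sigma(T)\ge\sum_{i:\,T_i\text{ minor}}y_i$ for all $T$.
\end{lem}

\begin{proof}
Let $M$ minimize $g$ over $\{T\mid T\ge S\}$. The restriction of $g$ to $\{T\mid T\le M\}$ is a submodular set function on $\supp M$. We construct a base $y$ of it; see \cite{FujiBook} for the standard facts used.

On $\supp S$ take the greedy base for an order of non-increasing $h_i$. It is tight on every $S^t$, which gives the integral formula. On $\supp M\setminus\supp S$ take a base of the contraction by $S$. This contraction is minimized by its full ground set, so by Edmonds' Min-Max-Theorem it has a non-positive base, and we choose such a base. Outside $\supp M$ put $y_i:=0$. Let $K\in\LLL^r$ be any labeling with $K\ge M$.

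Let $T\in\TTT^r$ and $U:=T\sqcup M$. Since $U\sqcup M\ge M$, we have $g(U\sqcup M)\ge g(M)$. So $k$-submodularity yields $g(U)\ge g(U\sqcap M)$. Hence
$$g(T)\ \ge\ g(T\sqcap M)+g(U\sqcap M)-g(M)\ \ge\sum_{i:\,T_i=K_i}y_i+\sum_{i:\,T_i\in\{\oo,K_i\}}y_i-\sum_i y_i,$$
which says that $\sigma(T)\ge0$.

If $g$ is monotone, every base is non-negative, and $g(T)\ge g(T\sqcap M)\ge\sum_{i:\,T_i=K_i}y_i$.
\end{proof}

The linear function $g-\sigma$ need not belong to $Q_2(g)$. We correct it on the minor leaves. A function $\alpha:\TTT\to[0,1]$ is called \emph{admissible for} $a\in\LLL$ if
$$\alpha(\oo)=\alpha(a)=0\qquad\text{and}\qquad\alpha(c)+\alpha(c')\ge1\ \text{ for distinct }c,c'\in\LLL\setminus\{a\}.$$
Given $K$, $y$ and functions $\alpha_i$ admissible for $K_i$, we define
\begin{equation}\label{eq:x}
x(i,K_i):=y_i,\qquad x(i,c):=-y_i\big(1-\alpha_i(c)\big)\ \text{ for minor }c.
\end{equation}
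The following lemma is the core of the Min-Max-Theorem.

\begin{lem}\label{lem:complete}
Suppose that $g$ is monotone or $r\le2$, and let $K,y$ be as in Lemma~\ref{lem:minorant}. Let an admissible $\alpha_i$ be prescribed for each $i$ with $y_i<0$. Then there are admissible $\alpha_i$ for the remaining coordinates such that the vector \eqref{eq:x} lies in $Q_2(g)$.
\end{lem}

\begin{proof}
With $\mu_i:=y_i\alpha_i$, the slack of $x$ is
$$s(T)=\sigma(T)-\sum_i\mu_i(T_i).$$
For each coordinate with $y_i\ge0$ we have to choose numbers $\mu_i(c)\in[0,y_i]$, one for each minor leaf $c$, such that
\begin{equation}\label{eq:pair}
\mu_i(c)+\mu_i(c')\ge y_i\qquad\text{for }c\ne c'.
\end{equation}

If $g$ is monotone, take $\mu_i(c):=y_i/2$. Lemma~\ref{lem:minorant} gives $\sigma/2\le s\le\sigma$. As $y\ge0$, inequality \eqref{eq:sigma} gives $\sigma(T\sqcap U)\le\sigma(T)+\sigma(U)$. Thus $x\in Q_2(g)$.

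Now let $r\le2$. If $T\sqcap U\in\{\0,T,U\}$, the second condition in \eqref{eq:Q} follows from the first. Otherwise $T$ and $U$ differ in exactly one coordinate $i$, where they carry distinct leaves. Then $T\sqcap U=T\sqcup U$, and with $\omega:=x(i,T_i)+x(i,U_i)$ we get
$$2s(T\sqcap U)\le s(T)+s(U)+\omega.$$
So it suffices to achieve $s\ge0$ and, for all such pairs,
\begin{equation}\label{eq:omega}
s(T)+s(U)\ge\omega/2.
\end{equation}
By \eqref{eq:x}, and up to exchanging $T$ and $U$, the number $\omega$ can be positive in two situations only:
\begin{itemize}
\item[(a)] $y_i>0$, $T_i=c$ is minor and $U_i=K_i$. Then $\omega=\mu_i(c)$.
\item[(b)] $y_i<0$, and $T_i,U_i$ are both minor. Then $\omega\le|y_i|$.
\end{itemize}

\emph{Case 1: all $y_i$ are negative.} Here $s(T)=\sigma(T)+\sum_i|y_i|\alpha_i(T_i)\ge0$. In situation (b) we have $s(T)+s(U)\ge|y_i|\big(\alpha_i(T_i)+\alpha_i(U_i)\big)\ge|y_i|$.

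\smallskip
\emph{Case 2: all $y_i$ are non-negative.} For minor $c$ put
$$\mu_i(c):=\min\Big\{y_i,\ \tfrac12\min_{T:\,T_i=c}\sigma(T)\Big\}.$$
Condition \eqref{eq:pair} follows from \eqref{eq:sigma} and $\sigma\ge0$. Since $\mu_i(T_i)\le\sigma(T)/2$ for all $i$ and $T$, and $r\le2$, we have $s\ge0$. In situation (a) let $j$ be the other coordinate. Then $\sigma(T)\ge2\mu_i(c)$ and $\sigma(U)\ge2\mu_j(U_j)$, so
$$s(T)+s(U)=\sigma(T)+\sigma(U)-\mu_i(c)-2\mu_j(U_j)\ge\mu_i(c).$$

\smallskip
\emph{Case 3: the signs differ,} say $y_1=w\ge0$ and $y_2=-v<0$. Write $\alpha:=\alpha_2$ and $\mu:=\mu_1$, so that
$$s(c,d)=\sigma(c,d)-\mu(c)+v\alpha(d).$$
For a minor leaf $c$ of the first coordinate, let $\mu(c)$ be the minimum of $w$ and of all numbers
\begin{align*}
A(c,d)&:=\tfrac12\sigma(c,d)+v\alpha(d)&&(d\in\TTT),\\
A^*(c,d,d')&:=\tfrac12\big(\sigma(c,d)+\sigma(c,d')\big)+\tfrac v2\big(\alpha(d)+\alpha(d')\big)-\tfrac v4&&(d\ne d'\text{ minor}).
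\end{align*}
These numbers are non-negative, and $\mu(c)\le A(c,d)$ implies $s\ge0$.

In situation (a) we have
$$s(c,d)+s(K_1,d)\ge2A(c,d)-\mu(c)\ge\mu(c).$$
In situation (b) let the two labelings be $(c,d)$ and $(c,d')$. If $c$ is not minor, their slacks sum to at least $v$, as in Case~1. If $c$ is minor, the sum equals $2A^*(c,d,d')+v/2-2\mu(c)$, which is at least $v/2$. This proves \eqref{eq:omega}.

It remains to check \eqref{eq:pair}. Let $c\ne c'$ be minor. We show that each of the numbers $A,A^*$ for $c$, added to each of these numbers for $c'$, gives at least $w$. By \eqref{eq:sigma},
\begin{equation}\label{eq:I}
\sigma(c,d)+\sigma(c',d'')\ge
\begin{cases}2w-2v&\text{if $d,d''$ are distinct minor leaves,}\\ 2w&\text{otherwise.}\end{cases}
\end{equation}
In the first case $\alpha(d)+\alpha(d'')\ge1$. Hence $A(c,d)+A(c',d'')\ge w$ in both cases.

Next fix distinct minor leaves $d,d'$, and abbreviate
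$$\Sigma:=\tfrac12\big(\sigma(c,d)+\sigma(c,d')\big),\qquad \beta:=\tfrac12\big(\alpha(d)+\alpha(d')\big)\ge\tfrac12.$$
Thus $A^*(c,d,d')=\Sigma+v\beta-v/4\ge\Sigma+v/4$. Inequality \eqref{eq:sigma} for $(c,d)$ and $(c,d')$ gives $\sigma(c,\oo)\le\Sigma+v$. Applying \eqref{eq:I} to $(c,\oo)$, we obtain
\begin{equation}\label{eq:II}
\sigma(c',d'')\ge2w-\Sigma-v\qquad\text{for every }d''\in\TTT.
\end{equation}

Consider the sum $A^*(c,d,d')+A(c',d'')$. If $d''$ is not minor, or $d''\in\{d,d'\}$, then the second case of \eqref{eq:I} applies to one of $d,d'$, say to $d$. The sum is then at least $\frac12\big(\sigma(c,d)+\sigma(c',d'')\big)\ge w$. If $d''$ is a third minor leaf, admissibility gives $\alpha(d'')\ge1-\beta$. By \eqref{eq:II} the sum is then at least
$$\Sigma+v\beta-\tfrac v4+\Big(w-\tfrac\Sigma2-\tfrac v2\Big)+v(1-\beta)=w+\tfrac\Sigma2+\tfrac v4\ \ge\ w.$$

Finally, add to $A^*(c,d,d')$ a number $A^*$ for $c'$, and let $\Sigma'$ be the corresponding average of $\sigma$. By \eqref{eq:II} we have $\Sigma+\Sigma'\ge2w-v$. Since also $\Sigma+\Sigma'\ge0$, it follows that $\Sigma+\Sigma'\ge w-v/2$. So the sum is at least $\Sigma+\Sigma'+v/2\ge w$.
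\end{proof}

\subsection{Proof of Theorem~\ref{thm:minmax}}

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
The inequality ``$\ge$'' follows from \eqref{eq:gap}. For the converse, note that
$$D(x)=\min_{z\in[0,1]^V}\sum_e\langle x_e,z\rangle.$$
By linear programming duality it suffices to find, for each $z\in[0,1]^V$, vectors $x_e\in Q_2(f_e)$ with $\sum_e\langle x_e,z\rangle\ge\min f$.

For $i\in[n]$ and $a\in\LLL$ put
\begin{equation}\label{eq:h}
h(i,a):=\min_{\alpha\text{ admissible for }a}\Big(z(i,a)-\sum_{c\in\LLL\setminus\{a\}}\big(1-\alpha(c)\big)z(i,c)\Big).
\end{equation}
Taking $\alpha$ equal to $0$ on one leaf $c\ne a$ and to $1$ on the leaves other than $a,c$ shows that $h(i,a)\le z(i,a)-z(i,c)$. Hence $h(i,a)\le1$, and $h(i,a)>0$ for at most one leaf $a$. If there is such a leaf, put $S_i:=a$ and $h_i:=h(i,a)$. Otherwise put $S_i:=\oo$.

Apply Lemma~\ref{lem:minorant} to a term $f_e$ and to $S|_e$. For each $i$ with $y_i<0$ prescribe a function $\alpha_i$ that attains the minimum in \eqref{eq:h} for $a=K_i$. Lemma~\ref{lem:complete} provides $x_e\in Q_2(f_e)$, and
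$$\langle x_e,z\rangle\ \ge\ \sum_{i\in I_e}y_i\,h(i,K_i)\ \ge\sum_{i\in I_e\cap\supp S}y_ih_i\ =\ \int_0^1f_e(S^t|_e)\,dt.$$
The first inequality holds in each coordinate, with equality when $y_i<0$. The second holds because $y_i\le0$ and $h(i,K_i)\le0$ outside $\supp S$. Summing over all terms gives $\sum_e\langle x_e,z\rangle\ge\int_0^1f(S^t)\,dt\ge\min f$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:minmax} and the next result, in which the terms need not be $k$-submodular.

\begin{theorem}\label{thm:alg}
Fix $k$, $r$ and $C\ge1$. Let $f$ be a sum of $m$ terms of arity at most $r$, with integer values of absolute value at most $W=m^{O(1)}$. Suppose that there is a dual solution $x^*$ with $D(x^*)=\min f$ and $x^*_e\in Q_C(f_e)$ for all $e$. Then a minimizer of $f$ can be computed deterministically in time $m^{1+o(1)}$.
\end{theorem}

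The solution $x^*$ is used in the analysis only. Constants in this section may depend on $k$, $r$, $C$ and the exponent in the bound on $W$. We assume that $W\ge1$ and that $m$ is sufficiently large.

\subsection{Minimum Ratio Cycles}

Consider a multigraph with $O(m)$ arbitrarily oriented edges, on which flows may have either sign. Each edge $a$ has a length $\ell_a>0$, a gradient $g_a$ and a fixed cost. Put $\|\zeta\|_\ell:=\sum_a\ell_a|\zeta_a|$. We use the fully dynamic minimum ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg \cite{Cycle}. As there and in \cite{Flow}, the flow is stored in dynamic trees.

\begin{theorem}[\cite{Cycle}]\label{thm:solver}
There are $\kappa=m^{-o(1)}$ in $(0,1]$ and a deterministic data structure that, given parameters $q,\theta,\eta=m^{-o(1)}$, maintains a circulation $\xi$ under the following operations.
\begin{itemize}
\item Change the length and gradient of an edge, read the flow on an edge, or read the cost of $\xi$.
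\item \emph{Augment.} This either certifies that no circulation $\zeta\ne0$ satisfies $\langle g,\zeta\rangle\le-q\|\zeta\|_\ell$, or adds to $\xi$ a circulation $\zeta$ with
$$\langle g,\zeta\rangle=-\theta\qquad\text{and}\qquad\|\zeta\|_\ell\le\theta/(\kappa q).$$
In the second case it reports a set of edges. The flow on any unreported edge $a$ is within $\eta/\ell_a$ of its value when $a$ was last reported, changed or initialized.
\end{itemize}
Suppose that all lengths, inverse lengths, gradients and costs have absolute value at most $\exp(\log^{O(1)}m)$. Then initialization and $t$ operations take time $(m+t)m^{o(1)}$, and $t$ augmentations report at most $t\cdot m^{o(1)}$ edges in total.
\end{theorem}

\subsection{The Network and the Potential}

A \emph{point} consists of vectors $x_e\in\RR^{V_e}$, a surplus $t_+\in\RR^V$ and a deficit $t_-\in\RR^V$ such that
\begin{equation}\label{eq:balance}
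\sum_e x_e-t_++t_-=0.
\end{equation}
We divide the data into $N:=m+2|V|=O(m)$ \emph{blocks}. Each term is a block, with the slacks $s_e(T)$ for $T\ne\0$. Each of the numbers $t_+(u)$ and $t_-(u)$ is a block, and is itself the only slack of that block. So a block has at most $R:=(k+1)^r$ slacks. A point is \emph{interior} if all slacks are positive. In that case $x$ is a dual solution with $D(x)\ge-t_-(V)$.

The network has the vertex set $V\cup\{*\}$. The block of a term $f_e$ owns a complete graph on $V_e\cup\{*\}$. A unit of flow on its edge from $u$ to $u'$ increases $x_e(u)$ by one and decreases $x_e(u')$ by one; nothing is recorded at $*$. The blocks $t_+(u)$ and $t_-(u)$ each own one edge from $u$ to $*$. A unit of flow on these edges decreases $t_+(u)$ by one, or increases $t_-(u)$ by one, respectively. Adding a circulation therefore preserves \eqref{eq:balance}. The edges of the blocks $t_-(u)$ have cost $1$, and all other edges have cost $0$.

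A unit of flow on an edge $a$ changes each slack of its block by $-1$, $0$ or $1$. Let $c_a$ be the smallest current value of a slack that it does change.

Fix an integer $\tau\in[-mW,0]$. We will decide whether $\tau\le\min f$ by trying to make
$$\gamma:=t_-(V)+\tau$$
small. Put $\Lambda:=4C+2r$ and $\eps:=1/\big(2N(2\Lambda)^R\big)$. With parameters $\nu>0$ and $p\ge1$ chosen below, the \emph{weight} of the block $B$ of a term with slack $s$ is
\begin{equation}\label{eq:phi}
\varphi_B:=\prod_{T\ne\0}s(T)^{-\nu}\cdot\Bigg(1+\sum_{T,U:\ T\sqcap U\ne\0}\bigg(\frac2\Lambda\cdot\frac{s(T\sqcap U)}{s(T)+s(U)}\bigg)^{p}\Bigg).
\end{equation}
A block with the single slack $s$ has weight $s^{-\nu}$. For interior points with $\gamma>0$ we define the potential and the edge lengths by
$$\Phi:=N\ln\gamma+\sum_B\varphi_B,\qquad\qquad \ell_a:=\varphi_B/c_a\quad\text{for an edge $a$ of $B$}.$$
We denote by $\nabla\Phi$ the gradient with respect to the flows on the edges.

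The starting point has $x_e(u)=-2W$ and $t_+(u)=1$ throughout, and $t_-$ is determined by \eqref{eq:balance}. All its slacks are at least $1$, and those of the terms lie in $[W,(2r+1)W]$. Its value $\gamma_0$ of $\gamma$ satisfies $1\le\gamma_0\le m^{O(1)}$. So, whatever $\nu$ and $p$ are, its potential is at most
$$\Phi_0:=N(\ln\gamma_0+1+R^2).$$

At an interior point with $\Phi\le\Phi_0$ we have $\gamma\le\exp(\Phi_0/N)=m^{O(1)}$, so $t_-$ is polynomially bounded. Since singletons are labelings, we also have $x_e(u)\le W$. Equation \eqref{eq:balance} now gives $x_e(u)\ge-t_-(u)-mW$ and $t_+(u)\le t_-(u)+mW$. Hence we can fix $L=\Theta(\log m)$, independently of $\nu$ and $p$, such that all slacks of such points are at most $\exp(L)$ and
$$\Phi_0-N\ln(\eps/2)\le NL.$$
We set
$$\nu:=\frac1{2RL},\qquad p:=\lceil\log_2(2NL)\rceil.$$
A point is called \emph{good} if it is interior, $\gamma\ge\eps/2$, and $\Phi\le\Phi_0$.

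\subsection{Properties of Good Points}

\begin{lem}\label{lem:good}
At a good point we have $\sum_B\varphi_B\le NL$. Moreover, every weight is at least $1/2$, every slack is at least $\exp(-O(\log^2m))$, and $x_e\in Q_\Lambda(f_e)$ for all $e$.
\end{lem}

\begin{proof}
The first claim follows from the choice of $L$. The product of the numbers $s^{-\nu}$ over any set of slacks of one block is at least $\exp(-\nu RL)>1/2$. This bounds the weights from below. It also shows that every single factor $s^{-\nu}$, and every $p$-th power in \eqref{eq:phi}, is at most $2NL\le2^p$. So every slack is at least $(2NL)^{-1/\nu}$, and $s(T\sqcap U)\le\Lambda\big(s(T)+s(U)\big)$.
\end{proof}

By induction, $x_e\in Q_\Lambda(f_e)$ implies that every non-empty family $\GGG\subseteq\TTT^{I_e}$ satisfies
\begin{equation}\label{eq:meet}
s_e\Big(\bigcap_{T\in\GGG}T\Big)\le(2\Lambda)^R\max_{T\in\GGG}s_e(T).
\end{equation}
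The next lemma uses this to show that a change of $x_e$ that is small relative to the slacks can be carried out by a short flow.

\begin{lem}\label{lem:route}
Consider a term $f_e$ at a good point. Let $\delta\in\RR^{V_e}$ satisfy $|\delta(T)|\le\lambda s_e(T)$ for all labelings $T$. Then the change of $x_e$ by $\delta$ is produced by a flow $\zeta$ on the edges of this block with $|\zeta_a|=O(\lambda c_a)$ for all $a$.
\end{lem}

\begin{proof}
For non-empty $X\subseteq V_e$ let $c[X]$ be the sum of $c_a$ over the edges of the block with exactly one end in $X$. By the max-flow min-cut theorem it suffices to show $|\delta(X)|=O(\lambda c[X])$. Note that $X$ need not be a labeling.

Let $\FFF:=\{T\mid s_e(T)\le c[X]\}$. Take $u\in X$ and $u'\in(V_e\cup\{*\})\setminus X$. By the definition of $c_{uu'}$, some member of $\FFF$ contains exactly one of $u,u'$. For $u'=*$ this member contains $u$.

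Classify the elements of $V_e$ by the subfamily $\GGG\subseteq\FFF$ of members containing them. We have just shown that $X$ is a union of classes, all with $\GGG\ne\emptyset$. The indicator function of such a class is
$$\prod_{T\in\GGG}{\bf 1}_T\prod_{T\in\FFF\setminus\GGG}(1-{\bf 1}_T).$$
This expands into a signed sum of at most $2^R$ indicator functions of intersections of non-empty subfamilies of $\FFF$. Each intersection is a labeling, and by \eqref{eq:meet} its slack is at most $(2\Lambda)^Rc[X]$. There are at most $rk$ classes, so $|\delta(X)|\le rk\,(4\Lambda)^R\lambda\,c[X]$.
\end{proof}

We now show that the direction towards $x^*$ decreases the potential at a rate comparable to its length. This is where the hypothesis of Theorem~\ref{thm:alg} is needed.

\begin{lem}\label{lem:direction}
There is $q=\Theta(1/\log m)$ with the following property. If $\tau\le\min f$, then at every good point there is a circulation $\zeta\ne0$ with $\langle\nabla\Phi,\zeta\rangle\le-8q\|\zeta\|_\ell$.
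\end{lem}

\begin{proof}
Complete $x^*$ to a point by taking the positive and negative parts of $\sum_ex_e^*$ as surplus and deficit. Move from the current point along the segment towards this point, and let a prime denote the derivative at the start of the segment. If a slack has current value $s$ and target value $s^*\ge0$, we call $\pi:=s^*/s$ its \emph{quotient}. Then $(\ln s)'=\pi-1$. Let $\Pi_B$ be the sum of the quotients of block $B$, and put $Y:=\sum_B\varphi_B\Pi_B$.

The target value of $\gamma$ is $\tau-\min f\le0$. Hence $(N\ln\gamma)'\le-N$.

Consider a pair $T,U$ in \eqref{eq:phi}. Let $\pi$ be the quotient of $s(T\sqcap U)$, and put
$$\rho:=\frac{s(T\sqcap U)}{s(T)+s(U)},\qquad\ol\pi:=\frac{s^*(T)+s^*(U)}{s(T)+s(U)}.$$
Then $(\ln\rho)'=\pi-\ol\pi$, and $x_e^*\in Q_C(f_e)$ gives $\pi\rho\le C\ol\pi$. If $\rho\ge C$, it follows that $\rho'\le0$. If $\rho<C$, then $2\rho/\Lambda\le1/2$, and the derivative of $(2\rho/\Lambda)^p$ is at most $p2^{-p}\pi$. So the logarithmic derivative of the second factor in \eqref{eq:phi} is at most $R^2p2^{-p}\Pi_B$. For large $m$ this is at most $\nu\Pi_B/2$.

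The logarithmic derivative of the first factor is at most $\nu R-\nu\Pi_B$. Thus every block, including those with a single slack, satisfies
$$\varphi_B'\le\varphi_B\big(\nu R-\tfrac\nu2\Pi_B\big).$$
With Lemma~\ref{lem:good} and $\nu RL=1/2$ we obtain
\begin{equation}\label{eq:descent}
\Phi'\ \le\ -N+\nu RNL-\tfrac\nu2Y\ =\ -\tfrac N2-\tfrac\nu2Y\ \le\ -\tfrac\nu2(NL+Y).
\end{equation}

Along the whole segment, a slack $s$ of block $B$ changes by $|s^*-s|\le(1+\Pi_B)s$. By Lemma~\ref{lem:route}, the change in each term is produced by a flow with $|\zeta_a|=O\big((1+\Pi_B)c_a\big)$. For blocks with a single slack the same bound is immediate. Both ends of the segment satisfy \eqref{eq:balance}, so these flows together form a circulation $\zeta$. It satisfies $\langle\nabla\Phi,\zeta\rangle=\Phi'<0$ and
$$\|\zeta\|_\ell\le C'\sum_B\varphi_B(1+\Pi_B)\le C'(NL+Y)$$
for a constant $C'$. By \eqref{eq:descent} we can take $q:=\nu/(16C')$.
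\end{proof}

The algorithm cannot afford to keep all lengths and gradients up to date. It stores for each block the slacks $\ol s$ that the block had at some earlier good point, and it stores one earlier value $\ol\gamma$ of $\gamma$. Let $\ol\ell$ and $\ol g$ be the results of evaluating the formulas for $\ell$ and $\nabla\Phi$ on these stored values.

\begin{lem}\label{lem:stable}
Suppose that $s/\ol s=1\pm O(\eta)$ for all slacks and $\gamma/\ol\gamma=1\pm O(\eta)$, where $p\eta=o(1)$. Then every edge $a$ satisfies $\ol\ell_a\le2\ell_a$ and
$$\Big|(\nabla\Phi)_a-\frac{\ol\gamma}{\gamma}\,\ol g_a\Big|=O(p^2\eta)\,\ol\ell_a.$$
Moreover, the contribution of the weights to $\ol g_a$ has absolute value $O(p)\,\ol\ell_a$.
\end{lem}

\begin{proof}
Regard $\varphi_B$ as a function of the logarithms of its slacks. In these variables each $\ln\rho$, with $\rho$ as in the previous proof, has bounded first and second partial derivatives. By \eqref{eq:phi}, the first partial derivatives of $\ln\varphi_B$ are therefore $O(p)$, and the second ones are $O(p^2)$.

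Hence $\varphi_B(s)=(1\pm O(p\eta))\varphi_B(\ol s)$, which gives the claim about the lengths. It also follows that for each slack $s_j$ of $B$
$$\Big|\frac{\partial\varphi_B}{\partial s_j}(\ol s)\Big|=O(p)\frac{\varphi_B(\ol s)}{\ol s_j},\qquad
\Big|\frac{\partial\varphi_B}{\partial s_j}(s)-\frac{\partial\varphi_B}{\partial s_j}(\ol s)\Big|=O(p^2\eta)\frac{\varphi_B(\ol s)}{\ol s_j}.$$
The derivative of $\varphi_B$ along an edge $a$ is a signed sum of at most $R$ such partial derivatives. For each slack involved we have $\varphi_B(\ol s)/\ol s_j\le\ol\ell_a$. This proves the last claim. In the difference $(\nabla\Phi)_a-(\ol\gamma/\gamma)\ol g_a$ the contributions of $N\ln\gamma$ cancel exactly, and the two estimates bound what remains.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

We first solve the dual problem to high accuracy, and then read off a minimizer.

\begin{lem}\label{lem:decide}
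In time $m^{1+o(1)}$ one can decide whether $\tau\le\min f$. If so, one also obtains a dual solution with $D(x)\ge\tau-\eps$ and $x_e\in Q_\Lambda(f_e)$ for all $e$.
\end{lem}

\begin{proof}
Let $q$ be as in Lemma~\ref{lem:direction}. Let $\eta$ be a sufficiently small constant multiple of $\kappa q/p^2$, and put $\theta:=\kappa q\eta$. Store the slacks and $\gamma$ of the starting point, and initialize the data structure of Theorem~\ref{thm:solver} with $\ol\ell$ and $\ol g$. Then repeat the following steps.
\begin{enumerate}
\item If $\gamma\le\eps$, answer ``yes'' and return $x$.
\item Augment. If the data structure certifies that there is no suitable circulation, answer ``no''.
\item For each block with a reported edge, read the flows on its edges, store its current slacks, and update the lengths and gradients of all its edges.
\item If $|\gamma/\ol\gamma-1|>\eta$, store the current $\gamma$ and all current slacks, and initialize the data structure anew at the current point.
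\end{enumerate}

We claim that all points visited are good and that each augmentation decreases $\Phi$ by at least $\theta/4$. Assume this up to an augmentation by a circulation $\zeta$. We have $\langle\ol g,\zeta\rangle=-\theta$ and $\|\zeta\|_{\ol\ell}\le\eta$.

At every point of the segment traversed, the flow on an edge $a$ is within $2\eta/\ol\ell_a$ of its value when the slacks of its block were stored. If $a$ affects a slack $s$, then $1/\ol\ell_a\le2\ol s$, because weights are at least $1/2$. A block has $O(1)$ edges, so $s/\ol s=1\pm O(\eta)$ along the segment. In particular all slacks remain positive.

Let $\Delta\gamma$ be the change of $\gamma$. The term $N\ln\gamma$ contributes $N\Delta\gamma/\ol\gamma$ to $\langle\ol g,\zeta\rangle$. The last claim of Lemma~\ref{lem:stable}, which concerns only the stored values, thus gives
\begin{equation}\label{eq:gamma}
|\Delta\gamma|/\ol\gamma\le\big(\theta+O(p\eta)\big)/N=O(p\eta/N).
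\end{equation}
So $\gamma$ stays above $\eps/2$, and $\gamma/\ol\gamma=1\pm O(\eta)$.

Lemma~\ref{lem:stable} now applies along the whole segment. By the choice of $\eta$, we have there
\begin{equation}\label{eq:error}
\tfrac12\le\ol\gamma/\gamma\le2\qquad\text{and}\qquad\big|(\nabla\Phi)_a-(\ol\gamma/\gamma)\,\ol g_a\big|\le\tfrac14\kappa q\,\ol\ell_a\quad\text{for all }a.
\end{equation}
Hence the derivative of $\Phi$ along the segment is everywhere at most $-\theta/2+\kappa q\eta/4=-\theta/4$. This proves the claim.

A good point has potential at least $N\ln(\eps/2)$. So there are at most $4NL/\theta=m^{1+o(1)}$ augmentations. By \eqref{eq:gamma}, consecutive initializations are separated by $\Omega(N/p)$ augmentations, so there are $m^{o(1)}$ initializations. Each reported edge causes $O(1)$ further operations. By Lemma~\ref{lem:good}, the lengths and gradients lie in the range required by Theorem~\ref{thm:solver}. The estimates above tolerate errors of $\eta\ol\ell_a$ in $\ol\ell_a$ and $\ol g_a$, so polylogarithmically many bits suffice for them. The total time is $m^{1+o(1)}$.

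It remains to check the answers. If the answer is ``yes'', then $\min f\ge D(x)\ge-t_-(V)\ge\tau-\eps$. Thus $\min f\ge\tau$ by integrality, and $x_e\in Q_\Lambda(f_e)$ by Lemma~\ref{lem:good}.

Conversely, let $\tau\le\min f$. The hypotheses of Lemma~\ref{lem:stable}, and hence \eqref{eq:error}, also hold before each call of step~2. The circulation $\zeta$ of Lemma~\ref{lem:direction} then satisfies $\langle\nabla\Phi,\zeta\rangle\le-4q\|\zeta\|_{\ol\ell}$. With \eqref{eq:error} this gives $\langle\ol g,\zeta\rangle\le-q\|\zeta\|_{\ol\ell}$. So the answer is never ``no''.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The minimum of $f$ is an integer in $[-mW,0]$. We find it by binary search, with $O(\log m)$ applications of Lemma~\ref{lem:decide}. The run with $\tau=\min f$ yields a dual solution $x$ with $D(x)\ge\min f-\eps$ and $x_e\in Q_\Lambda(f_e)$. Let $b:=\sum_ex_e$, and let $T^*$ be any minimizer of $f$. For $T=T^*$ the right hand side of \eqref{eq:gap} is at most $\eps$.

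Start with the set $X:=\{u\mid b^-(u)>\eps\}$, which is contained in $T^*$. For a term $f_e$, let $X_e$ be the intersection of all labelings $T\in\TTT^{I_e}$ with $T\supseteq X\cap V_e$ and $s_e(T)\le\eps$. As long as some $X_e$ is not contained in $X$, add it to $X$.

The restriction $T^*|_e$ is always among the labelings intersected. So $X_e$ is defined, and $X\subseteq T^*$ is maintained. In particular $X$ is a labeling. A term has to be examined again only when $X\cap V_e$ grows, so the process takes $O(m)$ steps.

At the end $X|_e=X_e$ for every $e$, and \eqref{eq:meet} gives $s_e(X|_e)\le(2\Lambda)^R\eps$. We also have $b^+(X)\le b^+(T^*)\le\eps$ and $b^-(V\setminus X)\le|V|\eps$. By \eqref{eq:gap},
$$f(X)\le D(x)+N(2\Lambda)^R\eps\le\min f+\tfrac12.$$
As $f$ is integer valued, $X$ is a minimizer.
\end{proof}

\section{Terms of Arity Three}\label{sec:three}

The restriction on the terms in Theorem~\ref{thm:minmax} cannot be dropped, even if the factor $2$ is replaced by a larger constant.

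\begin{prop}\label{prop:three}
Let $k\ge3$ and $C\ge1$. There is a sum $f$ of $k$-submodular terms of arity at most three, with values in $\{-1,0,1,2\}$, such that no dual solution with $x_e\in Q_C(f_e)$ for all $e$ has value $\min f$.
\end{prop}

\begin{proof}
Let $d$ be the path metric of the star $\TTT$, and let $g(T_1,T_2,T_3):=\max_{i,j}d(T_i,T_j)$. We first check that $g$ is $k$-submodular. By \cite{WZ}, a function is $k$-submodular if it is submodular below every $K\in\LLL^3$ and the marginal values of any two distinct leaves in one coordinate have a non-negative sum.

Below $K$, the function $g$ is one of three submodular functions. If all leaves of $K$ agree, it indicates that the coordinates are not all equal. If $K_1=K_2\ne K_3$, it is $\min\{|\supp T\cap\{1,2\}|,1\}+|\supp T\cap\{3\}|$. If the leaves are distinct, it is $\min\{|\supp T|,2\}$. A marginal value is negative only when the other two coordinates carry the same leaf. It is then $-1$ for that leaf and $1$ for all others. So $g$ is $k$-submodular.

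Let $a,b,c$ be distinct leaves and let $h>2C$ be an integer. On variables $T_0,\dots,T_h$ and $U_1,\dots,U_h$ consider
$$f:=\big(d(a,T_0)-1\big)+\sum_{j=1}^hg(T_{j-1},U_j,T_j)+\big(d(T_h,b)-1\big).$$
The triangle inequality gives $f\ge0=f(\0)$. Let $x$ be a dual solution of value $0$, and let $s_j$ be the slack of the $j$-th ternary term.

Fix $j$. Assign $a$ to all variables with index below $j$, assign $\oo$ or $c$ to $U_j$, and assign $b$ to all remaining variables. Both labelings have value $0$. By \eqref{eq:gap}, $s_j(a,\oo,b)=s_j(a,c,b)=0$. So the dual vector of this term vanishes at the leaf $c$ of $U_j$, and $s_j(\oo,c,\oo)=1$.

The labeling that is $c$ everywhere has value $2$. Hence $s_j(c,c,c)\le2/h$ for some $j$. Since $(a,c,b)\sqcap(c,c,c)=(\oo,c,\oo)$, condition \eqref{eq:Q} would give $1\le2C/h$, a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

For fixed $k$ and polynomially bounded integer values, sums of binary $k$-submodular functions can be minimized as fast as cuts, up to a factor $m^{o(1)}$. A network representation of the terms is not needed. It is enough that the dual program looks like a flow problem on a convex region that contains an optimum.

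Theorem~\ref{thm:main} does not cover general $k$-submodular terms of bounded arity. Proposition~\ref{prop:three} shows that the hypothesis of Theorem~\ref{thm:alg} fails for them. It is not a lower bound on the running time, and we do not know whether an almost linear algorithm exists in that case. We have also not tracked the dependence on $k$, and our results say nothing about functions given by a value oracle.

\end{document}
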